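\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\E}{\mathbb E}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\hP}{\widehat P}
\newcommand{\hd}{\widehat d}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\cI}{\mathcal I}
\newcommand{\sD}{\mathsf D}
\newcommand{\sA}{\mathsf A}
\newcommand{\Hel}{D_{\mathrm H}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Sub}{\mathrm{Subopt}}
\DeclareMathOperator{\tr}{tr}

\title{\bf S-POLAR: A Minimax-Optimal Penalized Policy Learning Algorithm for Dynamic Treatment Regimes}
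\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic treatment regimes (DTRs) are often learned from records that cover only some of the possible histories and actions. The POLAR algorithm of Zhang et al.\ (2025) handles this by planning in one fitted model, with a penalty that bounds the model error at every point. For $K$ stages, $n$ trajectories and Gaussian process dynamics with eigenvalue decay $j^{-\omega}$, its suboptimality bound is $\widetilde O(K^3n^{5/(2\omega)-1/2})$, which requires $\omega>5$. We introduce S-POLAR, which still plans in one model but adapts the penalty to the current policy and lets simulated trajectories stop. We bound the suboptimality of its final policy under a weaker uncertainty assumption. The bound scales with the standard deviation of the comparator's return, and critic errors do not accumulate over iterations. When the mean dynamics lie in a ball of the reproducing kernel Hilbert space, the rate becomes $K^{3/2}n^{-\omega/(2\omega+2)}$ for every $\omega>1$, with no logarithmic factor. A lower bound matches it in sample size, horizon and coverage. We also show that no pointwise uncertainty quantifier makes the earlier guarantee reach this rate, and we give matching bounds for linear dynamics.
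\end{abstract}

\section{Introduction}

A patient with a chronic disease is treated many times, and each decision can use all that has been observed so far. A dynamic treatment regime (DTR) is a sequence of rules for making such decisions \citep{murphy}. Regimes must often be learned from existing records, in which clinicians have tried only some of the options. The aim is then to compete with any policy that the records cover.

Model-based methods pursue this aim in two ways. The first fits one transition model and subtracts a pointwise bound on its error from the reward \citep{mopo,morel,chang}. The POLAR algorithm of \citet{polar} brings this approach to history-dependent problems, and its main theorem bounds the suboptimality of the last iterate of an actor-critic method. The second way maximizes the worst value over a confidence set of models \citep{uehara}. It gives the sharpest general bounds we know of, the variance-dependent bounds of \citet{wang} for time-homogeneous Markov models. Its cost is a max-min problem over policies and transition models, which is nonconvex in general.

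The first approach is simpler to run, but its guarantees are much weaker. Consider Gaussian process (GP) dynamics whose mean lies in a ball of the reproducing kernel Hilbert space (RKHS). With eigenvalue decay $j^{-\omega}$, stage rewards in $[0,1]$ and fixed coverage, the statistical errors compare as follows.
\begin{center}
\begin{tabular}{lll}
\hline
 & Suboptimality & Vanishes for\\ \hline
\citet{polar} & $\widetilde O(K^3n^{5/(2\omega)-1/2})$ & $\omega>5$\\
\citet{chang}, Markov case & $\widetilde O(K^2n^{2/\omega-1/2})$ & $\omega>4$\\
This paper, upper and lower bound & $\Theta(K^{3/2}n^{1/(2\omega+2)-1/2})$ & $\omega>1$\\ \hline
\end{tabular}
\end{center}
We know of no earlier determination of this minimax rate by either approach. The recent sharp results of \citet{hu} concern online learning and a different model, in which the transition density lies in a Sobolev space.

We obtain the last row with S-POLAR (spectral POLAR). Its penalty is chosen from a family, of which only one unknown member has to bound the model error. For linear and GP dynamics, this replaces the trace of a feature covariance operator by its largest eigenvalue. The difficulty is that the covariance is computed in the fitted model, whereas coverage is assumed in the true one. We resolve it with a stop action. A history-dependent comparator can stop when the likelihood ratio of the two models exceeds a constant, and this transfers coverage with no loss in the horizon.

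The paper makes three contributions. First, Theorem~\ref{thm:main} strengthens the main theorem of \citet{polar}. It improves both error terms under their uncertainty assumption, and it holds under a weaker one. It also yields a variance-dependent bound of the form in \citet{wang} with no optimization over models. Second, we determine the minimax rates for linear and GP dynamics. Third, we prove that pointwise penalties cannot give the GP rate, so a sharper analysis of POLAR alone would not suffice.

Several ingredients come from earlier work. \citet{zanette} showed, for linear value functions, that giving up pointwise pessimism can save a dimension factor. Halting and truncation are used by \citet{morel}, \citet{jin} and \citet{goel}, and \citet{qian} truncate estimated occupancies so that true ones dominate them. Subadditivity of the squared Hellinger distance is due to \citet{jayram} and \citet{foster}. Our Lemma~\ref{lem:stop} is a stopped version of it, and Lemma~\ref{lem:mean} is a variant of an inequality of \citet{kwang}. The policy update is the backward mirror step of \citet{moreno}, combined with smoothing \citep{nesterov}, relative smoothness \citep{lu} and entropy regularization \citep{cen}. The regression analysis follows \citet{caponnetto}.

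Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:method} gives the algorithm, and Section~\ref{sec:theory} states the guarantees. Section~\ref{sec:disc} discusses limitations. All proofs are in the Supplementary Materials.

\section{Preliminaries}\label{sec:prelim}

At stage $k=1,\dots,K$ the history is $H_k=(S_1,A_1,\dots,S_k)$. States lie in closed subsets of Euclidean spaces, and $S_1$ has a known law. A policy draws $A_k\sim\pi_k(\cdot\mid H_k)$ from a finite set $\cA_k$. Then $S_{k+1}\sim P_k^*(\cdot\mid H_k,A_k)$, and the reward $R_k=\bar r_k(H_k,A_k,S_{k+1})$ is received. The functions $\bar r_k$ are known and the kernels $P^*_k$ are not. We write $x=(h,a)$ for a history-action pair. All functions are measurable.

After adding constants to the bounded rewards, we may assume that on every trajectory
\[
R_k\ge0,\qquad \sum_{j\ge k}R_j\le B_k,\qquad B:=B_1.
\]
Put $Y_k=\sum_{j\le k}R_j$ and $Y=Y_K$. The value $V^\pi$ is the mean of $Y$ under $(P^*,\pi)$. The data $\mathcal D$ are $n$ independent trajectories of a behavior policy, and $\rho_k$ is the law of $(H_k,A_k)$ under that policy.

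A comparator $\pi^\dagger$ is any history-dependent policy, for example an optimal one. Under $(P^*,\pi^\dagger)$, let $d_k^\dagger$ be the law of $(H_k,A_k)$ and let $v^2$ be the variance of $Y$. Define $\Sub(\pi)=V^{\pi^\dagger}-V^\pi$.

We write $\mu(f)=\int f\,d\mu$, $\TV(P,Q)=\frac12\|P-Q\|_1$ and $\Hel^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The standard normal distribution function is $\Phi$.

\section{Method}\label{sec:method}

\subsection{Overview of S-POLAR}

The algorithm fits kernels $\hP_k$ once and then works only in the fitted model. During training, each stage has an extra action $\bot$, which ends the trajectory with no further reward or penalty. We call a policy on the sets $\cA_k\cup\{\bot\}$ an \emph{extended policy}. Let $\hE^\pi$ denote expectation under $(\hP,\pi)$. Let $\hd_k^\pi$ be the corresponding sub-probability law of $(H_k,A_k)$ on the event that none of $A_1,\dots,A_k$ equals $\bot$.

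The iterate $\pi^{(t)}$ is the extended soft-max policy with logits $f_k^{(t)}(h,a)=f_k(\theta_k^{(t)},h,a)$ for $a\in\cA_k$ and logit $0$ for $\bot$. The output $\widehat\pi$ is the soft-max of $f_k^{(T)}$ over $\cA_k$ alone. It is therefore an ordinary regime, which never stops.

\begin{algorithm}[ht]
\caption{S-POLAR}\label{alg}
\KwIn{Data $\mathcal D$; utility $u$; multipliers $c_k$; parameters $\nu,\tau,\eta,T$}
Fit $\hP$, construct the penalty family $\{\Gamma^X:X\in\cX\}$, and set $f_k^{(0)}=0$\;
\For{$t=0,\dots,T-1$}{
Select the penalty $X_t=X(\pi^{(t)})$ by \eqref{eq:X}\;
\For{$k=K,\dots,1$}{
Fit $f_k^{(t+1)}$ to $(1-\eta\tau)f_k^{(t)}+\eta Q_k^{(t)}$, with $Q_k^{(t)}$ as in \eqref{eq:Q}\;}}
\KwOut{$\widehat\pi_k(a\mid h)\propto\exp f_k^{(T)}(h,a)$ for $a\in\cA_k$}
\end{algorithm}

\subsection{The modified DTR}\label{sec:modified}

Let $\cX$ be a nonempty closed convex subset of the unit ball of a separable Hilbert space. A \emph{penalty family} consists of the functions
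\[
\Gamma_k^X(x)=\gamma_k(x)+\langle X,z_k(x)\rangle\ge0,\qquad X\in\cX,
\]
where $\gamma_k$ and $z_k$ are bounded and may depend on the data. We measure the model error in one of two ways:
\[
\err_k(x)=\begin{cases}
\TV\big(\hP_k(\cdot\mid x),P_k^*(\cdot\mid x)\big)&\text{in case (TV)},\\
\Hel^2\big(\hP_k(\cdot\mid x),P_k^*(\cdot\mid x)\big)&\text{in case (H)}.
\end{cases}
\]

\begin{assumption}[Uncertainty family]\label{as:uq}
With probability at least $1-\delta$, there is an $X^*\in\cX$ such that $\err_k(x)\le\Gamma_k^{X^*}(x)$ for all $k$ and $x$.
\end{assumption}

The learner does not know $X^*$. The pointwise assumption of \citet{polar} is case (TV) with $z_k=0$.

\medskip\noindent\textbf{Example 1} (Linear transition model). Suppose that
\begin{equation}\label{eq:model}
S_{k+1}=W_k\phi_k(H_k,A_k)+\varepsilon_k\in\mathbb R^p,\qquad \|\phi_k\|\le\kappa,\qquad\|W_k\|_{\rm HS}\le w,
\end{equation}
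with known features $\phi_k\in\mathbb R^{d_k}$ and known $\kappa,w>0$. The noise is independent of the past, and its law is known. We assume that, for all $y\in\mathbb R^p$,
\begin{equation}\label{eq:noise}
\E e^{\langle y,\varepsilon_k\rangle}\le e^{\sigma^2\|y\|^2/2},\qquad
\Hel^2\big(\mathrm{Law}(\varepsilon_k+y),\mathrm{Law}(\varepsilon_k)\big)\le\cI\|y\|^2.
\end{equation}
The second condition holds for every density with finite Fisher information.

\medskip\noindent\textbf{Example 2} (GP model). Take \eqref{eq:model} with $\phi_k$ the feature map of a bounded kernel with separable RKHS, and with $\varepsilon_k\sim N(0,\sigma^2I)$. Then \eqref{eq:noise} holds with $\cI=1/(4\sigma^2)$. This is the GP model of \citet{chang}, whose confidence bound POLAR uses. Dynamics drawn from a GP prior are covered by Theorem~\ref{thm:gp}(ii).

\medskip
One construction serves both examples. Let $(x_k^i,s_{k+1}^i)_{i\le n}$ be the data at stage $k$, and put $d_*=\min\{n,\max_k\dim\phi_k\}$. Define
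\begin{gather*}
\hS_k=\frac1n\sum_i\phi_k(x_k^i)\otimes\phi_k(x_k^i),\qquad
\widehat N_k(\alpha)=\tr\hS_k(\hS_k+\alpha)^{-1},\qquad
\ell=\log\frac{4K(d_*+1)}{\delta},\\
\beta_k(\alpha)=w\sqrt\alpha+\frac{\sigma}{\sqrt n}\Big(\sqrt{p\widehat N_k(\alpha)}+\sqrt{2\ell}\Big),\qquad \alpha_0=\frac{10\kappa^2\ell}{n}.
\end{gather*}
Let $\alpha_k$ be the smallest minimizer of $\beta_k(\cdot)$ on $[\alpha_0,\infty)$. Write $\beta_k=\beta_k(\alpha_k)$, $\Lambda_k=\hS_k+\alpha_k$ and $\psi_k=\Lambda_k^{-1/2}\phi_k$. We take $\hP_k(\cdot\mid x)$ to be the law of $\widehat W_k\phi_k(x)+\varepsilon_k$, where $\widehat W_k=n^{-1}\sum_is_{k+1}^i\phi_k(x_k^i)^*\Lambda_k^{-1}$. Any mass outside the state space is moved to a fixed point inside it, which cannot increase $\err_k$.

The \emph{spectral family}, for case (H), is
\begin{equation}\label{eq:spectral}
\Gamma_k^X(x)=\cI\beta_k^2\langle\psi_k(x),X^{[k]}\psi_k(x)\rangle,\qquad X^{[k]}\succeq0,\quad\tr X^{[k]}\le1.
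\end{equation}
It has the required form in a direct sum of Hilbert--Schmidt spaces: take $X=K^{-1/2}(X^{[k]})_{k\le K}$, and let $z_k$ equal $\sqrt K\cI\beta_k^2\psi_k\otimes\psi_k$ in the $k$th slot. For a measure $\mu$, the supremum of $\mu(\Gamma_k^X)$ is $\cI\beta_k^2$ times the largest eigenvalue of $\mu(\psi_k\otimes\psi_k)$. The pointwise penalty $\sup_X\Gamma_k^X$ would give the trace.

We now define the objective. In case (TV), let $u(y)=y$ and $c_k=B_k$. In case (H), choose $\lambda\ge B$ and $m\in[0,B]$, and let
\[
u(y)=y-(y-m)^2/\lambda,\qquad c_k=20\lambda .
\]
For a smoothing parameter $\nu>0$, S-POLAR maximizes
\begin{equation}\label{eq:J}
J(\pi)=\hE^\pi u(Y)-\max_{X\in\cX}\Big\{\sum_kc_k\hd_k^\pi(\Gamma_k^X)-\frac\nu2\|X\|^2\Big\}.
\end{equation}
The inner maximizer is a projection:
\begin{equation}\label{eq:X}
X(\pi)=\mathrm{Proj}_{\cX}\big(Z(\pi)/\nu\big),\qquad Z(\pi)=\sum_kc_k\hd_k^\pi(z_k).
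\end{equation}
Put $\chi=(\sum_kc_k\|z_k\|_\infty)^2/\nu$. If every $z_k$ is zero, we take $\cX=\{0\}$ and $\nu=\chi=0$.

\subsection{The actor-critic framework}

At iteration $t$, the modified reward is $0$ for $\bot$, and otherwise
\[
\widetilde r_k^{(t)}(x)=\hE\big[u(Y_k)-u(Y_{k-1})\mid (H_k,A_k)=x\big]-c_k\Gamma_k^{X_t}(x).
\]
This is a legitimate DTR reward because $Y_k$ is a function of $H_{k+1}$. Let $q_k^{(t)}=(\pi_k^{(t)})^{1-\eta\tau}(\pi_k^{(0)})^{\eta\tau}$. The critic evaluates
\begin{equation}\label{eq:Q}
Q_k^{(t)}(x)=\hE^{\pi^{(t+1)}}\Big[\sum_{j\ge k}\widetilde r_j^{(t)}(H_j,A_j)-\frac1\eta\sum_{j>k}\log\frac{\pi_j^{(t+1)}}{q_j^{(t)}}(A_j\mid H_j)\ \Big|\ (H_k,A_k)=x\Big].
\end{equation}
Sums along a trajectory end at the stage where it stops, so $Q_k^{(t)}(h,\bot)=0$. Formula \eqref{eq:Q} uses $\pi_j^{(t+1)}$ only for $j>k$, and the backward loop has already computed these rules. Hence $Q_k^{(t)}$ is an ordinary action-value function. As in POLAR, it can be estimated by rollouts followed by regression.

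The penalty step also uses rollouts. For the spectral family, $N$ rollouts estimate each component of $Z(\pi)$ by an operator of rank at most $N$. Its projection is found by thresholding the eigenvalues of an $N\times N$ Gram matrix. Since projections are $1$-Lipschitz, this changes $Q_k^{(t)}$ by at most $\chi/\sqrt N$ in expected supremum norm. We count that change as part of the critic error.

\section{Theory}\label{sec:theory}

The analysis uses the computable quantity $\underline V=J(\pi^{(T)})-\nu/2$. For a suitable stopped version $\pi^\circ$ of $\pi^\dagger$, we write
\begin{equation}\label{eq:split}
\Sub(\widehat\pi)=\underbrace{V^{\pi^\dagger}-J(\pi^\circ)}_{(a)}+\underbrace{J(\pi^\circ)-\underline V}_{(b)}+\underbrace{\underline V-V^{\widehat\pi}}_{(c)}.
\end{equation}
Term $(a)$ is the model shift error, term $(b)$ is the optimization error, and pessimism makes $(c)$ nonpositive.

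\subsection{Main theoretical results}

Like \citet{polar}, we assume a uniform bound on the error of each update,
\[
e_k^{(t)}=f_k^{(t+1)}-(1-\eta\tau)f_k^{(t)}-\eta Q_k^{(t)}.
\]

\begin{assumption}\label{as:critic}
For all $k$ and all $t<T$, we have $\|e_k^{(t)}\|_\infty\le\eta\zeta_k$.
\end{assumption}

Thus $\zeta_k$ is the error on the scale of the $Q$-function. If the assumption holds only on an event, the conclusions hold on its intersection with the events stated below. Let $\sA=\sum_k\log(1+|\cA_k|)$.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:uq} and~\ref{as:critic} hold, $\tau>0$, and $0<\eta\le1/(\chi+\tau)$. On the event of Assumption~\ref{as:uq}, for every comparator $\pi^\dagger$,
\[
\Sub(\widehat\pi)\le V^{\pi^\dagger}-\underline V\le \mathrm{Shift}+
\underbrace{\frac\nu2+\Big(\tau+\frac{\min\{T^{-1},(1-\eta\tau)^T\}}{\eta}\Big)\sA+\sum_{k=1}^K\Big(2\zeta_k+\frac{\zeta_k^2}{2\tau}\Big)}_{\text{Policy Optimization Error}}.
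\]
In case \textup{(TV)}, the model shift error is
\[
\mathrm{Shift}=2\sup_{X\in\cX}\sum_kB_k\,d_k^\dagger(\Gamma_k^X).
\]
In case \textup{(H)}, it is
\[
\mathrm{Shift}=\frac{3\{v^2+(V^{\pi^\dagger}-m)^2\}}{\lambda}+120\lambda U,\qquad U=\sup_{X\in\cX}\sum_kd_k^\dagger(\Gamma_k^X).
\]
\end{theorem}

To compare with Theorem 1 of \citet{polar}, let $\Gamma_k$ be their $L_1$ quantifier, and let $\widetilde c_k=\sum_{j\ge k}\|\bar r_j\|_\infty$ for the unshifted rewards. Take $\gamma_k=\Gamma_k/2$ and $B_k=2\widetilde c_k$. Their model shift error and ours are, respectively,
\[
\sum_k\Big(2\widetilde c_k+\sum_{j>k}\widetilde c_j\|\Gamma_j\|_\infty\Big)d_k^\dagger(\Gamma_k)
\qquad\text{and}\qquad\sum_k2\widetilde c_k\,d_k^\dagger(\Gamma_k).
\]
Uncertainty at points that the comparator never visits no longer enters.

With critic error $\zeta$, their optimization error has order $K(T^{-1/2}+\zeta+\sqrt T\zeta^2)$, which diverges with $T$. Ours, with $\tau=\zeta$ and $\nu=0$, decreases geometrically to $O(\sA\zeta)$. The larger gain comes from case (H), where $\underline V$ can be used to select $\lambda$ and $m$.

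\begin{corollary}[Variance-dependent bound]\label{cor:tuned}
In case \textup{(H)}, run Algorithm~\ref{alg} for each $\lambda\in\{B,2B,4B,\dots\}$ with $\lambda\le2B\sqrt n$, and for each multiple $m$ of $B/\lceil\sqrt n\rceil$ in $[0,B]$. Use
\[
\nu=\frac Bn,\qquad\tau=\frac B{n\sA},\qquad\eta=\frac1{\chi+\tau},\qquad T\ge1+\frac\chi\tau,\qquad\zeta_k\le\tau.
\]
Evaluate each $\underline V$ to within $B/n$, and return the output with the largest estimate. On the event of Assumption~\ref{as:uq}, for every $\pi^\dagger$,
\[
\Sub(\widehat\pi)\le252\Big\{v\sqrt{U+1/n}+B\,(U+1/n)\Big\}.
\]
\end{corollary}

We call this procedure \emph{tuned} S-POLAR. It does not need to know $v$ or $U$, and its bound has no explicit factor of $K$. The required $T$ is $O(1+n^3\sA(\sum_k\|z_k\|_\infty)^2)$, which is polynomial in $n$ and $K$ for the spectral family.

\subsection{Theoretical results for specific transition dynamics}

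Let $\Sigma_k=\rho_k(\phi_k\otimes\phi_k)$. We use the same coverage condition as \citet{polar}.

\begin{assumption}[Partial coverage]\label{as:cov}
There are constants $C_k\ge1$ such that $d_k^\dagger(\phi_k\otimes\phi_k)\preceq C_k\Sigma_k$.
\end{assumption}

The symbol $\lesssim$ hides constants that depend only on $p,\sigma,\cI,\kappa,w$ and, for GP models, on the constants $c_\mu,\omega$ below.

For the lower bounds, a \emph{$(K,B,C)$-family} is a finite set of models \eqref{eq:model} with $K$ stages, binary actions, standard Gaussian noise, $p=\kappa=w=1$ and total reward in $[0,B]$. In each member, the optimal policy satisfies Assumption~\ref{as:cov} with $C_k=C$. Members differ only in $(W_k)$. Everything else, including the behavior policy, is known to the learner.

\subsubsection{Linear transition model}

\begin{theorem}[Suboptimality for the linear model]\label{thm:lin}
In Example 1, under Assumption~\ref{as:cov}, tuned S-POLAR with the spectral family satisfies, with probability at least $1-2\delta$,
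\[
\Sub(\widehat\pi)\lesssim\min\{v\sqrt E+BE,\ B\sqrt E\},\qquad E=\frac1n\sum_kC_k(d_k+\ell).
\]
\end{theorem}

Here $\ell$ is bounded independently of $n$, and $\Sigma_k$ may be singular.

\begin{theorem}[Minimax lower bound for the linear model]\label{thm:linlow}
There are universal constants $c,c'>0$ with the following property. If $C\ge1$ and $n\ge Cd\max\{d,K\}$, there is a $(K,B,C)$-family with $d_k=d$ on which every algorithm has, for some member,
\[
\mathbb P\Big(\Sub(\widehat\pi)\ge cB\sqrt{CKd/n}\Big)\ge c'.
\]
\end{theorem}

The two theorems match when $\log(K/\delta)\lesssim d$. With stage rewards in $[0,1]$, the horizon factor is $K^{3/2}$. This is consistent with the $K^2/\sqrt n$ lower bound of \citet{polar}, in which the dimension grows with the stage.

\begin{remark}\label{rem:lip}
\citet{polar} allow bounded noise with a Lipschitz density. Such noise may violate the second part of \eqref{eq:noise}, but a shift by $y$ moves its law by at most $L\|y\|$ in total variation, for some $L$. Given $C\ge\max_kC_k$, case \textup{(TV)} then gives $\mathrm{Shift}\le2L\sqrt{2C}\sum_kB_k\beta_k$ with probability at least $1-2\delta$. See Supplement~\ref{sup:uq}.
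\end{remark}

\subsubsection{Gaussian process transition model}

Let $\mu_{k,1}\ge\mu_{k,2}\ge\cdots$ be the eigenvalues of $\Sigma_k$, which are those of the kernel in $L^2(\rho_k)$.

\begin{theorem}[Suboptimality for the GP model]\label{thm:gp}
Suppose Assumption~\ref{as:cov} holds and $\mu_{k,j}\le c_\mu j^{-\omega}$ for some $\omega>1$.

\textup{(i)} In Example 2, if $\log(K/\delta)\le n^{1/(\omega+1)}$, then tuned S-POLAR with the spectral family satisfies, with probability at least $1-2\delta$,
\[
\Sub(\widehat\pi)\lesssim\min\{v\sqrt E+BE,\ B\sqrt E\},\qquad E=n^{-\frac{\omega}{\omega+1}}\sum_kC_k.
\]
The algorithm uses neither $\omega$ nor the $C_k$.

\textup{(ii)} Suppose instead that the coordinates of the mean functions $g_1,\dots,g_K$ are independent centered GPs with continuous paths and covariances $\langle\phi_k(x),\phi_k(x')\rangle$. Suppose that the behavior policy does not depend on $g$, and that the two hypotheses above hold almost surely. Then tuned S-POLAR, with the posterior mean and a penalty proportional to the posterior variance, satisfies
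\[
\Sub(\widehat\pi)\lesssim B\Big(\sum_kC_k\Big)^{1/2}n^{\frac1{2\omega}-\frac12}\log\frac{7nK}\delta
\]
with probability at least $1-2\delta$ over the prior and the data.
\end{theorem}

\begin{theorem}[Minimax lower bound for the GP model]\label{thm:gplow}
Let $\omega>1$, $C\ge1$ and $n^{1/(\omega+1)}\ge\max\{C^{1/(\omega-1)},(CK)^{1/\omega}\}$. There is a $(K,B,C)$-family with $\mu_{k,j}\le j^{-\omega}$ on which every algorithm has, for some member,
\[
\mathbb P\Big(\Sub(\widehat\pi)\ge c_\omega B\sqrt{CK}\,n^{-\frac{\omega}{2\omega+2}}\Big)\ge c'.
\]
Here $c_\omega>0$ depends only on $\omega$, and $c'>0$ is universal.
\end{theorem}

For small $\epsilon$ and a fixed small failure probability, the minimax sample complexity of $\epsilon$-optimality over RKHS balls with this decay is therefore
\[
n=\Theta\Big(\big(CKB^2/\epsilon^2\big)^{1+1/\omega}\Big).
\]
For $B\asymp K$ and fixed $C$, the sufficient sample size in \citet{polar} is $(K^3/\epsilon)^{2\omega/(\omega-5)}$ up to logarithms. Part of the gap is inherent in pointwise penalties.

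\begin{proposition}[Limit of pointwise penalties]\label{prop:barrier}
For every $\omega>1$ and $n\ge1$, there is a one-stage instance of Example 2 with $p=\sigma=\kappa=w=1$, $B\le2$, $C_1=2$ and $\mu_{1,j}\le j^{-\omega}$ that has the following property. Let $(\hP,\Gamma)$ be any procedure such that, for each $\|W_1\|\le1$, the bound $\|\hP-P^*\|_1\le\Gamma$ holds everywhere with probability at least $7/8$. Then, at $W_1=0$ and for the optimal comparator,
\[
\E\,d_1^\dagger(\Gamma)\ge c_\omega n^{-\frac{\omega-1}{2\omega}}.
\]
Suppose also that $\Gamma$ vanishes wherever $\phi_1$ does, as the GP quantifier of POLAR does. Then every policy that maximizes the fitted reward minus $\|\bar r_1\|_\infty\Gamma$ has expected suboptimality at least $c_\omega n^{-(\omega-1)/(2\omega)}$.
\end{proposition}

Since $(\omega-1)/(2\omega)<\omega/(2\omega+2)$, this is polynomially slower than the rate in Theorem~\ref{thm:gp}(i).

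\section{Conclusion and Discussion}\label{sec:disc}

Penalized planning in one fitted model attains the minimax rate for linear and RKHS dynamics under partial coverage. Two changes make this possible: the penalty depends on the policy, and training trajectories may stop.

The results have limits. As in the main theorem of \citet{polar}, the accuracy of the critic is an assumption, although our regression target differs from theirs. We bound the number of evaluation and regression steps, but each step may be expensive for long histories. The rewards and the noise law are known, and we have not optimized the dependence on the state dimension or the numerical constants. The kernels in the lower bounds depend on $n$, so optimality is over the class of kernels with the given decay. We do not claim that Theorem~\ref{thm:gp}(ii) is sharp, and we report no experiments.

\newpage
\appendix
\setcounter{equation}{0}
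\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\LARGE\bf Supplementary Materials}\end{center}

\section{Analysis of the Uncertainty Family}\label{sup:uq}

We use two published inequalities.

\emph{Quadratic forms} \citep[Theorem 2.1]{hsu}. Suppose $\E e^{\langle y,\varepsilon\rangle}\le e^{\sigma^2\|y\|^2/2}$ for all $y$, and let $A\succeq0$. With probability at least $1-e^{-\ell}$,
\begin{equation}\label{eq:hkz}
\varepsilon^\top A\varepsilon\le\sigma^2\big(\tr A+2\sqrt{\ell\tr A^2}+2\ell\|A\|\big)\le\sigma^2\big(\sqrt{\tr A}+\sqrt{2\ell\|A\|}\big)^2.
\end{equation}

\emph{Matrix Bernstein inequality} \citep[Theorem 7.7.1]{tropp}. Let $M_i$ be independent centered symmetric matrices with $\lambda_{\max}(M_i)\le L$ and $\sum_i\E M_i^2\preceq V$. For $s\ge\|V\|^{1/2}+L/3$,
\begin{equation}\label{eq:bern}
\mathbb P\Big(\lambda_{\max}\Big(\sum_iM_i\Big)\ge s\Big)\le\frac{4\tr V}{\|V\|}\exp\Big(-\frac{s^2/2}{\|V\|+Ls/3}\Big).
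\end{equation}

Let $N_k(\alpha)=\tr\Sigma_k(\Sigma_k+\alpha)^{-1}$.

\begin{lemma}\label{lem:conc}
Fix deterministic $\bar\alpha_k\ge\alpha_0$. In Examples 1 and 2, with probability at least $1-2\delta$, the following hold for all $k$:
\begin{enumerate}
\item[(i)] $\|(\widehat W_k-W_k)\Lambda_k^{1/2}\|_{\rm HS}\le\beta_k$;
\item[(ii)] $\Sigma_k+\alpha\preceq2(\hS_k+\alpha)$ for all $\alpha\ge\alpha_0$;
\item[(iii)] $\widehat N_k(\bar\alpha_k)\le4N_k(\bar\alpha_k)+1$.
\end{enumerate}
Each of \textup{(i)} and \textup{(ii)} alone holds for all $k$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
We fix a stage and drop the subscript $k$, except on $\alpha_k$.

(i) Condition on the design $(x^i)$. Then $\alpha_k$ is fixed and the noises $\varepsilon^i$ are independent. We have
\[
(\widehat W-W)\Lambda^{1/2}=-\alpha_k W\Lambda^{-1/2}+\frac1n\sum_i\varepsilon^i\psi(x^i)^*.
\]
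The first term has norm at most $w\sqrt{\alpha_k}$. The squared norm of the second is a quadratic form in the stacked noise, with matrix $A=n^{-2}(\langle\psi(x^i),\psi(x^j)\rangle)_{ij}\otimes I_p$. Here $\tr A=p\widehat N(\alpha_k)/n$ and $\|A\|\le1/n$. By \eqref{eq:hkz}, part (i) fails with probability at most $e^{-\ell}\le\delta/(8K)$.

(ii) Let $y_i=(\Sigma+\alpha_0)^{-1/2}\phi(x^i)$, so that $\|y_i\|^2\le b:=n/(10\ell)$. The operator $\Psi=\E\,y_i\otimes y_i$ satisfies $\|\Psi\|\le\min\{1,b\}$ and $\tr\Psi\le d_*$. Let $\Psi'$ be $\Psi$ with its top eigenvalue raised to $1$. Apply \eqref{eq:bern} to $M_i=(\Psi-y_i\otimes y_i)/n$, with $L=b/n$, $V=(b/n)\Psi'$ and $s=1/2$. This is allowed because $b/n\le1/10$. It gives
\[
\mathbb P\Big(\lambda_{\max}\Big(\sum_iM_i\Big)>\tfrac12\Big)\le4(d_*+1)e^{-3n/(28b)}\le\delta/K.
\]
In infinite dimension, apply the inequality on the span of finitely many leading eigenvectors of $\Sigma$ and pass to the monotone limit. Outside this event, $\Sigma-\hS\preceq(\Sigma+\alpha_0)/2$, which implies (ii).

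(iii) The variables $\xi_i=\|(\Sigma+\bar\alpha)^{-1/2}\phi(x^i)\|^2$ lie in $[0,b]$ and have mean $N(\bar\alpha)$. By convexity, $\E e^{\xi_i/b}\le\exp\{(e-1)N(\bar\alpha)/b\}$. Hence $\sum_i\xi_i\le(e-1)nN(\bar\alpha)+b\ell$, except with probability $e^{-\ell}$. By (ii), $\widehat N(\bar\alpha)\le2n^{-1}\sum_i\xi_i\le4N(\bar\alpha)+1$. A union bound over the stages completes the proof.
\end{proof}

On the event in (i), the operator
\[
X^{*[k]}=\beta_k^{-2}\Lambda_k^{1/2}(\widehat W_k-W_k)^*(\widehat W_k-W_k)\Lambda_k^{1/2}
\]
is positive and has trace at most $1$. Moreover,
\begin{equation}\label{eq:star}
\|(\widehat W_k-W_k)\phi_k(x)\|^2=\beta_k^2\langle\psi_k(x),X^{*[k]}\psi_k(x)\rangle .
\end{equation}
Together with \eqref{eq:noise}, this verifies Assumption~\ref{as:uq} for the family \eqref{eq:spectral}.

Assumption~\ref{as:cov} and part (ii) give $\|d_k^\dagger(\psi_k\otimes\psi_k)\|\le2C_k$. Since $\beta_k\le\beta_k(\bar\alpha_k)$, part (iii) yields
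\begin{equation}\label{eq:U}
U\le2\cI\sum_kC_k\beta_k^2\le6\cI\sum_kC_k\Big\{w^2\bar\alpha_k+\frac{\sigma^2(4pN_k(\bar\alpha_k)+p+2\ell)}n\Big\}.
\end{equation}
Also, $\|z_k\|_\infty\le\sqrt K\cI\kappa^2\beta_k^2/\alpha_k\lesssim\sqrt K\,n$, because $\widehat N_k\le n$ and $\alpha_k\ge\alpha_0$. This justifies the polynomial iteration count.

For Remark~\ref{rem:lip}, put $b_k=L\beta_k\sqrt{2C}$ and use the family
\[
\Gamma_k^X=\frac{b_k}2+\frac{L^2\beta_k^2}{2b_k}\langle\psi_k,X^{[k]}\psi_k\rangle.
\]
It satisfies Assumption~\ref{as:uq} in case (TV), by \eqref{eq:star} and the inequality $y\le b_k/2+y^2/(2b_k)$. It also satisfies $d_k^\dagger(\Gamma_k^X)\le b_k$ for all $X$, which gives the stated bound.

\section{Proofs}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:tuned}}

We need three lemmas, which are proved in Supplement~\ref{sup:aux}.

\begin{lemma}\label{lem:mean}
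For probability measures $P,Q$ and a bounded function $f$,
\[
|P(f)-Q(f)|\le2\sqrt{Q(f^2)}\,\Hel(P,Q)+\|f\|_\infty\Hel^2(P,Q).
\]
\end{lemma}

\begin{lemma}[Stopped Hellinger bound]\label{lem:stop}
Let $P,Q$ be two sequences of transition kernels, with densities $p_k,q_k$ with respect to $P_k+Q_k$. Let $\pi$ be an extended policy, and take expectations under $(Q,\pi)$. Put
\[
L_k=\prod_{j\le k}\sqrt{\frac{p_j}{q_j}(S_{j+1}\mid H_j,A_j)},\qquad
\mathsf h=\E\sum_k\Hel^2\big(P_k(\cdot\mid H_k,A_k),Q_k(\cdot\mid H_k,A_k)\big).
\]
From the action $\bot$ onward, the factors are $1$ and the summands are $0$. Then
\[
\E\big[L_K\mathbf 1\{\max_kL_k\le2\}\big]\ge1-5\mathsf h.
\]
In particular, the trajectory laws under $(P,\pi)$ and $(Q,\pi)$ satisfy $\Hel^2=2-2\E L_K\le10\mathsf h$.
\end{lemma}

For extended policies, let $\sD(\pi\|\pi')=\hE^\pi\sum_k\log(\pi_k/\pi'_k)(A_k\mid H_k)$. This is the Kullback--Leibler (KL) divergence between their trajectory laws under $\hP$. Note that $\sD(\pi\|\pi^{(0)})\le\sA$. Let $J_t$ be the objective \eqref{eq:J} with $X$ fixed at $X_t$. Put $\xi=1-\eta\tau\in[0,1)$ and
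\[
G_t(\pi)=J_t(\pi)-\tau\sD(\pi\|\pi^{(0)})-\frac\xi\eta\sD(\pi\|\pi^{(t)}).
\]
By induction on $t$ and Assumption~\ref{as:critic}, the logits of each iterate are bounded, so these quantities are finite.

\begin{lemma}[One sweep]\label{lem:sweep}
Set $e_k^{(t)}(h,\bot)=0$. For every extended policy $\pi$,
\[
G_t(\pi^{(t+1)})-G_t(\pi)=\frac1\eta\hE^\pi\sum_k\Big\{\mathrm{KL}(\pi_k\|\pi_k^{(t+1)})+\langle e_k^{(t)},\pi_k-\pi_k^{(t+1)}\rangle\Big\}(H_k).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We bound the three terms of \eqref{eq:split}. Let $\widehat p_k,p_k^*$ be the densities of $\hP_k,P_k^*$ with respect to their sum.

\medskip\noindent\emph{Term $(c)$.} Write $\pi=\pi^{(T)}$, and let $\E^\pi$ denote expectation in the true model. For $a\in\cA_k$ we have $\pi_k(a\mid h)\le\widehat\pi_k(a\mid h)$. Rewards are nonnegative, so $V^{\widehat\pi}\ge\E^\pi Y$. We claim that
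\begin{equation}\label{eq:valid}
\E^\pi Y\ge\hE^\pi u(Y)-\sum_kc_k\hd_k^\pi(\err_k).
\end{equation}
In case (TV), let $V_{k+1}^\pi$ be the true expected remaining reward. Telescoping gives
\[
\hE^\pi Y-\E^\pi Y=\sum_k\hd_k^\pi\big((\hP_k-P_k^*)(\bar r_k+V_{k+1}^\pi)\big).
\]
The claim follows because $0\le\bar r_k+V_{k+1}^\pi\le B_k$.

In case (H), apply Lemma~\ref{lem:mean} to $f=Y-m$, with $Q$ the trajectory law under $(\hP,\pi)$. Using $2ab\le a^2/\lambda+\lambda b^2$, we get
\[
\E^\pi Y\ge\hE^\pi Y-\hE^\pi(Y-m)^2/\lambda-(\lambda+B)\Hel^2.
\]
Lemma~\ref{lem:stop} with $Q=\hP$ gives $\Hel^2\le10\sum_k\hd_k^\pi(\err_k)$. Since $\lambda\ge B$, this proves \eqref{eq:valid}.

Finally, $\err_k\le\Gamma_k^{X^*}$ and $\|X^*\|\le1$. So the right side of \eqref{eq:valid} is at least $J(\pi)-\nu/2$, and $(c)\le0$.

\medskip\noindent\emph{Term $(a)$, case \textup{(TV)}.} At stage $k\ge2$, let $\pi^\circ$ continue with probability $\min\{1,p_{k-1}^*/\widehat p_{k-1}\}$, evaluated at the last transition. At stage 1, and whenever it continues, it follows $\pi^\dagger$. Then $\hd_k^{\pi^\circ}$ is the occupancy of $\pi^\dagger$ under the sub-probability kernels $P_j^*\wedge\hP_j$. Hence $\hd_k^{\pi^\circ}\le d_k^\dagger$.

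Rewards are nonnegative, so $\hE^{\pi^\circ}Y$ is at least the value of $\pi^\dagger$ under these kernels. Telescoping gives
\[
V^{\pi^\dagger}-\hE^{\pi^\circ}Y\le\sum_k\hd_k^{\pi^\circ}\big((P_k^*-P_k^*\wedge\hP_k)(\bar r_k+V_{k+1}^{\pi^\dagger})\big)\le\sum_kB_kd_k^\dagger(\err_k).
\]
This quantity and the penalty in $J(\pi^\circ)$ are each at most $\sup_X\sum_kB_kd_k^\dagger(\Gamma_k^X)$. Therefore $(a)\le\mathrm{Shift}$.

\medskip\noindent\emph{Term $(a)$, case \textup{(H)}.} Let $\pi^\circ$ stop at stage $k$ if $\prod_{j<k}\widehat p_j>4\prod_{j<k}p_j^*$ along its history, and follow $\pi^\dagger$ otherwise. Comparing densities gives $\hd_k^{\pi^\circ}\le4d_k^\dagger$. The penalty in $J(\pi^\circ)$ is therefore at most $80\lambda U$.

Apply Lemma~\ref{lem:stop} with $Q=P^*$, $P=\hP$ and $\pi=\pi^\dagger$, so that $\mathsf h=\sum_kd_k^\dagger(\err_k)\le U$. On trajectories with $\max_kL_k\le2$, the policies $\pi^\circ$ and $\pi^\dagger$ agree. The Hellinger affinity between the laws under $(\hP,\pi^\circ)$ and $(P^*,\pi^\dagger)$ is thus at least $1-5U$. That is, these laws satisfy $\Hel^2\le10U$.

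Put $v_m^2=v^2+(V^{\pi^\dagger}-m)^2$. Under $(P^*,\pi^\dagger)$, the mean of $u(Y)$ is $V^{\pi^\dagger}-v_m^2/\lambda$. The function $f=u(Y)-m$ satisfies $|f|\le2|Y-m|\le2B$. By Lemma~\ref{lem:mean},
\[
\hE^{\pi^\circ}u(Y)\ge V^{\pi^\dagger}-\frac{v_m^2}\lambda-4v_m\Hel-2B\Hel^2\ge V^{\pi^\dagger}-\frac{3v_m^2}\lambda-4\lambda\Hel^2.
\]
Hence $(a)\le3v_m^2/\lambda+40\lambda U+80\lambda U=\mathrm{Shift}$.

\medskip\noindent\emph{Term $(b)$.} The map $Z\mapsto\max_X\{\langle X,Z\rangle-\nu\|X\|^2/2\}$ has gradient $\mathrm{Proj}_\cX(Z/\nu)$, which is $1/\nu$-Lipschitz. The vector $Z(\pi)$ is the mean of a function of the trajectory with norm at most $\sum_kc_k\|z_k\|_\infty$. Pinsker's inequality gives $\|Z(\pi)-Z(\pi^{(t)})\|^2\le2\nu\chi\,\sD(\pi\|\pi^{(t)})$. It follows that
\[
J_t(\pi)-\chi\sD(\pi\|\pi^{(t)})\le J(\pi)\le J_t(\pi).
\]
This is trivial when every $z_k$ is zero. Let $F=J-\tau\sD(\cdot\|\pi^{(0)})$. Since $\xi/\eta\ge\chi$,
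\begin{equation}\label{eq:sandwich}
G_t(\pi)\le F(\pi)\le G_t(\pi)+\frac\xi\eta\sD(\pi\|\pi^{(t)}).
\end{equation}

We combine \eqref{eq:sandwich} with Lemma~\ref{lem:sweep} twice. First take $\pi=\pi^\circ$, and bound each inner product by $2\eta\zeta_k$ in absolute value:
\begin{equation}\label{eq:progress}
F(\pi^\circ)-F(\pi^{(t+1)})\le\frac{\xi\sD(\pi^\circ\|\pi^{(t)})-\sD(\pi^\circ\|\pi^{(t+1)})}\eta+2\sum_k\zeta_k.
\end{equation}
Next take $\pi=\pi^{(t)}$. By Pinsker's inequality, the $k$th summand in the lemma is at least $\min_y(y^2/2-\eta\zeta_ky)=-\eta^2\zeta_k^2/2$. Thus
\begin{equation}\label{eq:mono}
F(\pi^{(t)})-F(\pi^{(t+1)})\le\frac\eta2\sum_k\zeta_k^2.
\end{equation}

Let $\Omega=\sum_{j=0}^{T-1}\xi^j$, and average \eqref{eq:progress} with weights $\xi^{T-1-t}/\Omega$. The divergences telescope to at most $\xi^T\sA/(\eta\Omega)$. By \eqref{eq:mono},
\[
F(\pi^{(t+1)})\le F(\pi^{(T)})+(T-1-t)\frac\eta2\sum_k\zeta_k^2.
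\]
The weighted mean of $T-1-t$ is the mean of a truncated geometric law, so it is at most $\xi/(1-\xi)\le1/(\eta\tau)$. Therefore
\[
F(\pi^\circ)-F(\pi^{(T)})\le\frac{\xi^T\sA}{\eta\Omega}+\sum_k\Big(2\zeta_k+\frac{\zeta_k^2}{2\tau}\Big).
\]
We have $\xi^T/\Omega\le\min\{T^{-1},\xi^T\}$ and $J-\tau\sA\le F\le J$. Adding $\nu/2$ gives the stated bound on $(b)$.
\end{proof}

\begin{remark}\label{rem:avg}
In case \textup{(H)} with a fixed penalty $\Gamma_k$, the proof needs only the following inequalities, for some number $U$:
\[
\sum_k\hd_k^{\pi^{(T)}}(\err_k)\le\sum_k\hd_k^{\pi^{(T)}}(\Gamma_k),\qquad
\sum_kd_k^\dagger(\err_k)\le U,\qquad\sum_kd_k^\dagger(\Gamma_k)\le U.
\]
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:tuned}]
Let $\bar U=U+1/n$ and $\lambda_*=\max\{B,v/\sqrt{\bar U}\}\le B\sqrt n$. Some run has $\lambda\in[\lambda_*,2\lambda_*]$ and $|m-V^{\pi^\dagger}|\le B/\sqrt n$. For this run,
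\[
\mathrm{Shift}\le3v\sqrt{\bar U}+3B/n+240\big(B\bar U+v\sqrt{\bar U}\big).
\]
Since $\eta T\ge1/\tau$ and $\sA\ge K\log2$, its optimization error is at most $B/(2n)+2\tau\sA+5K\tau/2\le7B/n$. The selected run has a value of $\underline V$ that is smaller by at most $2B/n$. Its policy satisfies $V^{\widehat\pi}\ge\underline V$ by Theorem~\ref{thm:main}. Adding these terms proves the corollary.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:lin} and~\ref{thm:gp}}

\begin{proof}[Proof of Theorem~\ref{thm:lin} and Theorem~\ref{thm:gp}(i)]
In the linear model, use \eqref{eq:U} with $\bar\alpha_k=\alpha_0$ and $N_k\le d_k$. In the GP model,
\begin{equation}\label{eq:N}
N_k(\alpha)\le\int_0^\infty\min\{1,c_\mu y^{-\omega}/\alpha\}\,dy=\frac\omega{\omega-1}\Big(\frac{c_\mu}\alpha\Big)^{1/\omega}.
\end{equation}
Use \eqref{eq:U} with $\bar\alpha_k=\max\{\alpha_0,n^{-\omega/(\omega+1)}\}$, and note that $\ell\lesssim n^{1/(\omega+1)}$.

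In both cases $U+1/n\lesssim E$, so Corollary~\ref{cor:tuned} gives $\Sub(\widehat\pi)\lesssim v\sqrt E+BE$. If $E\le1$, this is at most $2B\sqrt E$. If $E>1$, then $\Sub(\widehat\pi)\le B\le B\sqrt E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gp}(ii)]
Let $\widehat g_k$ and $\widehat h_k$ be the posterior mean and variance, and let $\hP_k=N(\widehat g_k,\sigma^2I)$. Put $\ell'=\log(7nK/\delta)$ and $\Gamma_k=5p\ell'\widehat h_k/(4\sigma^2)$. Note that $\err_k\le\|g_k-\widehat g_k\|^2/(4\sigma^2)$.

The likelihood factorizes over the stages. Condition on the data, the internal randomness of the algorithm, and $g_1,\dots,g_{k-1}$. Then $g_k-\widehat g_k$ is a centered GP with variance $\widehat h_k$ in each coordinate. For a finite measure $\mu$ determined by this conditioning, $\mu(\|g_k-\widehat g_k\|^2)$ is a nonnegative Gaussian quadratic form with mean $p\mu(\widehat h_k)$. Apply the first inequality in \eqref{eq:hkz} to finite truncations of this form. With probability at least $1-e^{-\ell'}$,
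\[
\mu(\|g_k-\widehat g_k\|^2)/(4\sigma^2)\le\mu(\Gamma_k).
\]
We use this for $\mu=\rho_k$, and for $\mu=\hd_k^{\pi^{(T)}}$ in each of the at most $6n$ runs. All these bounds hold together with probability at least $1-\delta$.

Expand $g_k$ in an orthonormal basis of the RKHS. Almost surely, the series converges locally uniformly \citep{ito}. It also converges almost surely in $L^2(\rho_k)$, as an $L^2$-bounded martingale given $g_1,\dots,g_{k-1}$. Assumption~\ref{as:cov} applies to each partial sum minus $\widehat g_k$. Fatou's lemma then gives $d_k^\dagger(\err_k)\le C_k\rho_k(\Gamma_k)$.

We have $\widehat h_k=a\langle\phi_k,(\hS_k+a)^{-1}\phi_k\rangle$ with $a=\sigma^2/n$. Hence also $d_k^\dagger(\Gamma_k)\le C_k\rho_k(\Gamma_k)$. The expression for $\widehat h_k$ increases with $a$. Let $\alpha=\max\{a,\alpha_0\}$ and apply Lemma~\ref{lem:conc}(ii), whose proof uses only the design, conditionally on $g$. With \eqref{eq:N}, it gives
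\[
\rho_k(\widehat h_k)\le2\alpha N_k(\alpha)\lesssim\ell'n^{1/\omega-1}
\]
for all $k$, with probability at least $1-\delta$. Remark~\ref{rem:avg} therefore applies to every run, with $U\lesssim(\ell')^2n^{1/\omega-1}\sum_kC_k$. We conclude as in part (i).
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:linlow} and~\ref{thm:gplow} and Proposition~\ref{prop:barrier}}

\begin{proof}[Proof of Theorems~\ref{thm:linlow} and~\ref{thm:gplow}]
We use Assouad's method \citep{tsybakov}. Let the integer $d$ and the numbers $\Delta>0$ and $\kappa_0\in(0,1]$ satisfy
\begin{equation}\label{eq:cond}
K\Delta^2\le1,\qquad\Delta^2\le\frac{Cd}{4n},\qquad d\Delta^2\le\kappa_0^2.
\end{equation}

\emph{The family.} Let $S_1$ be uniform on $\{1,\dots,d\}$, let $\cA_k=\{0,1\}$, and let $\phi_k=\kappa_0A_k\mathbf e_{S_1}$. For $\vartheta\in\{\pm1\}^{K\times d}$, set
\[
S_{k+1}=\Delta\vartheta_{k,S_1}A_k+\varepsilon_k,\qquad R_K=B\,\Phi\Big(K^{-1/2}\sum_{k=1}^KS_{k+1}\Big),
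\]
with all other rewards zero. Then $\|W_k\|^2=d\Delta^2/\kappa_0^2\le1$. The behavior policy takes action $1$ independently with probability $1/C$. Thus $\Sigma_k=\kappa_0^2I/(Cd)$, and every policy satisfies Assumption~\ref{as:cov} with $C_k=C$.

\emph{The cost of a wrong action.} Fix $S_1=j$. Put $\Xi_k=\sum_{i<k}S_{i+1}$, and let $n_k$ be the number of $i>k$ with $\vartheta_{i,j}=1$. By backward induction, the optimal action is $\mathbf 1\{\vartheta_{k,j}=1\}$ and the optimal action-value function is
\[
Q_k^*(H_k,a)=B\,\Phi\Big(\frac{\Xi_k+\Delta\vartheta_{k,j}a+\Delta n_k}{\sqrt{2K-k+1}}\Big).
\]
The gap between the two actions is always at most $B\Delta/\sqrt K$. If $|\Xi_k|\le3\sqrt K$, both arguments of $\Phi$ lie in $[-4,4]$, so the gap is at least $B\Phi'(4)\Delta/\sqrt{2K}$.

Under any policy, $\Xi_k$ differs from an $N(0,k-1)$ variable by at most $K\Delta\le\sqrt K$. Hence $\mathbb P(|\Xi_k|\le3\sqrt K\mid S_1=j)\ge3/4$. By telescoping, $\Sub(\widehat\pi)$ is the expected sum of the gaps at the stages where $\widehat\pi$ takes the wrong action.

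\emph{Testing.} Fix all coordinates of $\vartheta$ except $\vartheta_{k,j}$, and let $\mathbb P_\pm$ be the two laws of the data. Their KL divergence is $2n\Delta^2/(Cd)\le1/2$, so $\TV(\mathbb P_+,\mathbb P_-)\le1/2$.

For a given output $\widehat\pi$, the law of $(H_k,A_k)$ does not depend on $\vartheta_{k,j}$. Let $p_\pm(\widehat\pi)$ be the probability, given $S_1=j$, that $|\Xi_k|\le3\sqrt K$ and that $A_k$ is wrong for the sign $\pm$. Then $p_++p_-\ge3/4$, and so
\[
\E_+p_++\E_-p_-\ge\tfrac34\{1-\TV(\mathbb P_+,\mathbb P_-)\}\ge\tfrac38.
\]
Average over $\vartheta$ and $j$, and sum over $k$. Some member of the family has
\[
\E\,\Sub(\widehat\pi)\ge c_1B\sqrt K\Delta,\qquad c_1=\frac{3\Phi'(4)}{16\sqrt2}.
\]
Since $\Sub(\widehat\pi)\le B\sqrt K\Delta$ always, it is at least $c_1B\sqrt K\Delta/2$ with probability at least $c_1/2$.

\emph{Parameters.} For Theorem~\ref{thm:linlow}, take $\kappa_0=1$ and $\Delta^2=Cd/(4n)$. For Theorem~\ref{thm:gplow}, take
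\[
d=\lceil(4n)^{1/(\omega+1)}\rceil,\qquad\kappa_0^2=Cd^{1-\omega},\qquad\Delta^2=Cd^{-\omega}.
\]
Then $\Sigma_k$ has $d$ nonzero eigenvalues, each equal to $d^{-\omega}$. In both cases, the assumed bound on $n$ gives \eqref{eq:cond} and $\kappa_0\le1$.
\end{proof}

The terminal reward can be paid in equal parts over $K$ further stages with $\phi_k=0$. With $B=K$, this gives lower bounds of the same order for stage rewards in $[0,1]$.

\begin{proof}[Proof of Proposition~\ref{prop:barrier}]
Let $d=\lceil(8n)^{1/\omega}\rceil$ and $\Delta=d^{(1-\omega)/2}\le1$. Let $S_1$ be uniform on $\{1,\dots,d\}$, and let the behavior policy be uniform on $\{0,1\}$. Take $\phi_1=\Delta A_1\mathbf e_{S_1}$ and $R_1=\Delta A_1/6+\Phi(S_2)$. The nonzero eigenvalues equal $d^{-\omega}/2$. At $W_1=0$, action $1$ is optimal, with gap $\Delta/6$.

Fix $j$. The data laws under $W_1=0$ and $W_1=\mathbf e_j^\top$ have KL divergence $n\Delta^2/(4d)\le1/32$, so their total variation distance is at most $1/8$. Under $W_1=0$, with probability at least $5/8$, the function $\Gamma$ therefore bounds the distance from $\hP$ to both models. On this event,
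\[
2\Gamma(j,1)\ge\|N(0,1)-N(\Delta,1)\|_1\ge2\Delta\Phi'(1/2)>2\Delta/3.
\]
Averaging over $j$ gives $\E\,d_1^\dagger(\Gamma)\ge5\Delta/24$.

Now suppose $\Gamma(j,0)=0$. On the same event, the modified reward of action $0$ at state $j$ is exactly $1/2$. Since $\|\bar r_1\|_\infty\ge1$, that of action $1$ is at most
\[
\Delta/6+1/2+\Gamma(j,1)/2-\Gamma(j,1)<1/2.
\]
So action $0$ is chosen, and the expected suboptimality is at least $5\Delta/48$. Finally, $\Delta$ is of order $n^{-(\omega-1)/(2\omega)}$.
\end{proof}

\section{Proofs of Auxiliary Lemmas}\label{sup:aux}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
For densities $p,q$, we have $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$. Integrate against $f$ and apply the Cauchy--Schwarz inequality to the first term.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stop}]
Let $\mathsf h_k$ be the $k$th random summand in the definition of $\mathsf h$, and set $L_0=1$. Given $(H_k,A_k)$, the mean of $L_k$ is $L_{k-1}(1-\mathsf h_k/2)$, and the mean of $L_k^2$ is at most $L_{k-1}^2$.

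Let $N$ be the first $k$ with $L_k>2$, or $K$ if there is none. Then $\E L_N^2\le1$, and
\[
a:=1-\E L_N=\E\sum_{k\le N}L_{k-1}\mathsf h_k/2\le\mathsf h.
\]
It follows that $\E(L_N-1)^2\le2a$. Since $y\le2(y-1)^2$ for $y\ge2$, we get $\E[L_N\mathbf 1\{L_N>2\}]\le4a$. Therefore
\[
\E\big[L_K\mathbf 1\{\max_kL_k\le2\}\big]=\E L_N-\E[L_N\mathbf 1\{L_N>2\}]\ge1-5a\ge1-5\mathsf h.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sweep}]
Write $\pi'=\pi^{(t+1)}$ and drop the superscript $t$. Up to a constant that does not depend on $\pi$,
\[
G_t(\pi)=\hE^\pi\sum_k\big\{\widetilde r_k-\eta^{-1}\log(\pi_k/q_k)\big\}.
\]
Let $\widetilde V_k(h)=\langle\pi_k',Q_k-\eta^{-1}\log(\pi_k'/q_k)\rangle(h)$, with $\widetilde V=0$ after stopping and after stage $K$. By \eqref{eq:Q}, $Q_k=\widetilde r_k+\hP_k\widetilde V_{k+1}$. Also, $G_t(\pi')$ equals $\E\widetilde V_1(H_1)$ up to the same constant. Substituting for $\widetilde r_k$ and telescoping gives
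\[
G_t(\pi')-G_t(\pi)=\hE^\pi\sum_k\big\{\widetilde V_k-\langle\pi_k,Q_k-\eta^{-1}\log(\pi_k/q_k)\rangle\big\}(H_k).
\]
By the definition of $e_k$, the function $\eta Q_k-\log(\pi_k'/q_k)+e_k$ is constant in the action on $\cA_k\cup\{\bot\}$. The $k$th summand therefore equals
\[
\eta^{-1}\big\{-\langle\pi_k',e_k\rangle+\langle\pi_k,\log(\pi_k/\pi_k')+e_k\rangle\big\},
\]
which is the claimed expression.
\end{proof}

\end{document}
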